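\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Quantized Q-Learning with Smooth Costs: Lower Bounds and the Exact
Typical Rate under Wasserstein Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kara, Saldi and Y\"uksel showed that, for Lipschitz Markov decision processes,
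the policy learned by quantized Q-learning loses at most a constant times the
bin diameter $\bar L$. With finitely many actions and a typical smooth cost one
might expect a loss of order $\bar L^2$, since mistakes occur only where two
actions are nearly tied. We show that this fails under Wasserstein continuity of
the kernel. For every discount factor $\beta>1/2$ and dimension $d\ge2$, we
construct a Wasserstein contracting kernel with two actions and an open set of
$C^\infty$ costs for which every quantizer with $M$ convex bins loses at least
$M^{-1/d-o(1)}$. The known exponent therefore cannot be improved, even after a
smooth perturbation of the cost. For costs of class $C^s$, $s>1$, we prove that
the best exponent of $\bar L$ valid for every such kernel and almost every cost is
\[
1+s^{-\lfloor\log_2\frac1{1-\beta}\rfloor},
\]
provided that $1/(1-\beta)$ is not a power of two. Under total variation
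continuity the corresponding exponent is $2$ for all $s$ and $\beta$.
\end{abstract}

\section{Introduction}

Consider a controlled Markov chain $\{X_t\}$ on $\X=[0,1]^d$ with a finite action
set $\U$ and a transition kernel $\T(\cdot|x,u)$. Distances are measured in the
$\ell_1$ norm $\|\cdot\|$. For a Lipschitz cost $c:\X\times\U\to\mathbb R$, a
discount factor $\beta\in(0,1)$ and a policy $\gamma$, put
\[
J_c(x,\gamma)=E_x^\gamma\sum_{t\ge0}\beta^tc(X_t,U_t),\qquad
J_c^*(x)=\inf_\gamma J_c(x,\gamma),\qquad H=\frac1{1-\beta}.
\]
We fix an initial state $x_0$ and call
$\ell_c(\gamma)=J_c(x_0,\gamma)-J^*_c(x_0)$ the \emph{loss} of $\gamma$.

A quantizer $q$ divides $\X$ into Borel bins $B_1,\dots,B_M$, whose largest
diameter is denoted by $\bar L$. Quantized Q-learning runs the tabular algorithm
on $q(X_t)$. Kara, Saldi and Y\"uksel \cite{KSY} proved that it converges and
that the resulting policy has loss $O(\bar L)$, which is $O(M^{-1/d})$ for a
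uniform quantizer. They obtain this rate for kernels that are Lipschitz in total
variation, and also for kernels that are Lipschitz in the Wasserstein distance.

We ask how far this rate can be improved. A cost that oscillates on the scale of
the bins shows that there is no improvement in the worst case, but such an
example is tuned to one resolution. We therefore fix the model, let $M$ grow,
assume that the cost is smooth, and discard a negligible set of costs.

\subsection{Literature Review}

\subsubsection{Rates for quantized models}
The bounds above are Theorems 4 and 6 and Corollaries 11--14 of \cite{KSY}.
Bicer, Kara and Y\"uksel \cite{BKY}, who also work with the $\ell_1$ norm,
refine the total variation bound and design quantizers for unbounded spaces.
Their bounds remain of first order in the quantization error.

The closest lower bounds are the order optimality results of Saldi, Linder and
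Y\"uksel \cite[Example 4.4]{SLY}, \cite[Section 6]{SYL}. The example in
\cite{SLY} applies the Shannon lower bound to the cost $\|x-u\|$. It needs a
continuum of actions, whereas the algorithm of \cite{KSY} is run with finitely
many. The lower bounds of Chow and Tsitsiklis \cite{CT} use models that depend on
the desired accuracy, and the examples of Van Roy \cite{VR} concern the
dependence of aggregation bounds on $\beta$. We know of no earlier lower bound
of nearly first order that holds for one kernel with finitely many actions, at
all fine resolutions, on an open set of smooth costs.

\subsubsection{Action gaps and perturbed costs}
Farahmand \cite{F} and Hu, Kallus and Uehara \cite{HKU} showed that greedy
policies enjoy faster rates under a \emph{margin condition}: states with action
gap at most $\delta$ have mass $O(\delta^\alpha)$. Related conditions for
continuous actions are studied in \cite{WBG}. In \cite{HKU} the value $\alpha=1$
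is verified under bounded density and nondegeneracy hypotheses, and is suggested
as a heuristic for generic continuous models. It corresponds to a loss of order
$\bar L^2$. Our results identify the margin exponent that Wasserstein continuity
guarantees for a typical $C^s$ cost.

Li, Wei, Chi and Chen \cite[Lemma 6]{LWCC} create action gaps by perturbing
rewards at random in finite models, with a bound that deteriorates with the
number of states. We borrow from Kalai and Vempala \cite{KV} the device of
shifting an exponential perturbation, and from Hunt, Sauer and Yorke \cite{HSY}
the meaning of ``almost every'' in a function space.

\medskip\noindent{\bf Contributions and Main Results.}
\begin{itemize}
\item Theorem \ref{lower} is the main result. Whenever $2^N<H$, it gives one
kernel and one open set of costs on which every $C^s$ cost has loss at least
$\bar L^{\,1+s^{-N}+o(1)}$ under uniform quantization. It also gives a lower
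bound for all convex quantizers, including those designed with full knowledge of
the model.
\item Theorem \ref{upper} shows that this construction is optimal: with
$N=\lfloor\log_2H\rfloor$, almost every $C^s$ cost has loss at most
$\bar L^{\,1+s^{-N}-o(1)}$.
\item Corollary \ref{exact} records the resulting exponent. Together with
Proposition \ref{quad}, it separates the two continuity assumptions of
\cite{KSY}, which give the same rate in the worst case.
\end{itemize}

\subsection{Proposed Approach}

The set where $|c(x,1)-c(x,-1)|\le r$ is typically a slab of volume of order
$r$. Our kernel makes short jumps to the two sides of this slab. The jump
probabilities are chosen so that the difference in future costs is a Richardson
extrapolation of the difference in present costs, with the opposite sign. The
action gap is then an extrapolation error, of order $r^s$ throughout the slab,
whichever $C^s$ cost is used.

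This can be repeated at scale $r^s$. Each repetition halves the discounted time
for which the state stays in place, so there is room for $N$ repetitions when
$2^N<H$. At the end, the gap is of order $r^{s^N}$ on a set of volume about $r$.
For the converse, we show that every kernel has to pay this factor of two.

Section \ref{prelim} contains preliminaries, Section \ref{seclower} the lower
bound, and Section \ref{secupper} the upper bounds. The longer proofs are in the
appendices.

\section{Quantized Q-Learning and Near Ties}\label{prelim}

\subsection{Regularity of Kernels and Costs}

\begin{assumption}\label{W}
$W_1(\T(\cdot|x,u),\T(\cdot|x',u))\le\alpha_T\|x-x'\|$ for all $x,x',u$, and
$\beta\alpha_T<1$.
\end{assumption}

\begin{assumption}\label{TV}
$\|\T(\cdot|x,u)-\T(\cdot|x',u)\|_{TV}\le\alpha_T\|x-x'\|$ for all $x,x',u$.
\end{assumption}

Here $W_1$ is the first order Wasserstein distance and
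$\|\nu\|_{TV}=\sup_{|f|\le1}|\int f\,d\nu|$. Write
$\T_uf(x)=\int f\,d\T(\cdot|x,u)$ and
\[
Q_c(x,u)=c(x,u)+\beta\T_uJ_c^*(x),\qquad A_c(x,u)=Q_c(x,u)-J_c^*(x)\ge0 .
\]
Value iteration gives $\|Q_c-Q_{c'}\|_\infty\le H\|c-c'\|_\infty$. It also shows
that $Q_c$ and $J_c^*$ are Lipschitz in $x$, with constant
$\Lip(c)/(1-\beta\alpha_T)$ under Assumption \ref{W} and
$\Lip(c)+\alpha_TH\|c\|_\infty$ under Assumption \ref{TV}. By telescoping,
\begin{equation}\label{pd}
J_c(x,\gamma)-J_c^*(x)=E_x^\gamma\sum_{t\ge0}\beta^tA_c(X_t,U_t).
\end{equation}

For $1<s<\infty$, let $C^s$ be the space of costs with $\lfloor s\rfloor$
continuous derivatives in $x$, the highest being H\"older of order
$s-\lfloor s\rfloor$. Let $C^\infty=\bigcap_sC^s$. When $s=\infty$, we read
$s^{-N}$ as $1$ for $N=0$ and as $0$ for $N\ge1$.

A property holds for \emph{almost every} $c\in C^s$ if it holds on a prevalent
Borel set $G$ \cite{HSY}. This means that there is a random element $\xi$ of
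$C^s$, with compactly supported law, such that $c_0+\xi\in G$ almost surely for
\emph{every} $c_0\in C^s$. Prevalent sets are dense.

\subsection{The Learned Policy}

By \cite[Theorem 9]{KSY}, suppose that the step sizes are
$1/(1+\text{number of visits})$, that the state process is positive Harris
recurrent under the exploration policy, and that all pairs of bins and actions
are visited infinitely often. Then the iterates converge almost surely to the
solution of
\begin{equation}\label{limit}
\hat Q(i,u)=\int_{B_i}\Big(c(x,u)+\beta\int\min_v\hat Q(q(x'),v)\,
\T(dx'|x,u)\Big)\pi_i(dx),
\end{equation}
where $\pi_i$ is the invariant measure conditioned on $B_i$. By a \emph{learned
policy} we mean any greedy policy $\hat\gamma$ of a solution of \eqref{limit},
for any probability measures $\pi_i$ on $B_i$.

Let $\gamma_c(x)$ be the first minimizer of $Q_c(x,\cdot)$ in a fixed order on
$\U$, and define
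\[
\mu_c=\sum_{t\ge0}\beta^tP_{x_0}^{\gamma_c}(X_t\in\cdot),\qquad
\omega_c(\delta)=\mu_c\{x:A_c(x,u)\le\delta\text{ for at least two actions }u\}.
\]
These depend on $c$ in a Borel way, since $Q_c(x,u)$ is jointly continuous.
The next lemma is a form of the action gap argument of \cite{F,HKU}.

\begin{lemma}\label{gap}
Under either assumption, every learned policy satisfies
$\ell_c(\hat\gamma)\le H\delta\,\omega_c(\delta)$, where
$\delta=2H\Lip(Q_c)\bar L$.
\end{lemma}

\begin{proof}
By \eqref{limit}, $e=\sup_{x,u}|\hat Q(q(x),u)-Q_c(x,u)|$ satisfies
$e\le\Lip(Q_c)\bar L+\beta e$. Hence $A_c(x,\hat\gamma(x))\le2e\le\delta$. So
$\hat\gamma$ agrees with $\gamma_c$ until the first time $\tau$ at which two
actions have $A_c\le\delta$. By \eqref{pd},
$\ell_c(\hat\gamma)\le H\delta E_{x_0}^{\gamma_c}\beta^\tau
\le H\delta\,\omega_c(\delta)$.
\end{proof}

\section{A Lower Bound on an Open Set of Costs}\label{seclower}

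Call a policy \emph{$q$-quantized} if $U_t$ is a possibly randomized function of
$q(X_t)$ and of the states and actions before time $t$. This includes every
learned policy, and every policy for the partially observed model associated
with $q$ in \cite{KSY}.

\begin{theorem}\label{lower}
Let $d\ge2$ and $\U=\{-1,1\}$, and let $N\ge0$ be an integer with $2^N<H$.
There exist
\begin{itemize}
\item a kernel satisfying Assumption \ref{W} with $\alpha_T<1$, such that
$\T(\cdot|x,u)\ge p_0\Leb$ for some $p_0>0$ and all $x,u$, and
\item an open ball $\mathcal O$ for the norm $\|c\|_\infty+\Lip(c)$, centered at
a cost that is affine in $x$,
\end{itemize}
with the following property. Let $s\in(1,\infty]$, $c\in\mathcal O\cap C^s$ and
$\epsilon>0$. For all sufficiently large $M$, every $x_0$ and every
$q$-quantized policy $\gamma$:
\begin{itemize}
\item[(a)] if $q$ is the uniform quantizer with $M=n^d$ cubes, then
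\[
\ell_c(\gamma)\ge M^{-(1+s^{-N})/d-\epsilon};
\]
\item[(b)] if $N\ge1$ and $q$ is any quantizer with at most $M$ convex bins, then
\[
\ell_c(\gamma)\ge M^{-(1+s^{-N})/(d-s^{-N})-\epsilon}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix \ref{applower}.
\end{proof}

Under independent uniform exploration, the minorization makes the chain positive
Harris recurrent and every bin of positive volume is visited. So the
convergence theorem of \cite{KSY} applies to this model. Part (b) covers
non-uniform grids and Euclidean nearest neighbor quantizers. Taking $N=1$ and
$s=\infty$ gives the bound $M^{-1/d-\epsilon}$ for every $\beta>1/2$.

\section{Matching Upper Bounds for Almost Every Cost}\label{secupper}

For a Lipschitz $\phi:\X\to[0,1]$ and $w\in\U$, let $\phi\one_w$ be the cost
$\phi(x)\one\{u=w\}$, and put
\[
n_c(x;\phi,w)=E_x^{\gamma_c}\sum_{t\ge0}\beta^t\phi(X_t)\one\{U_t=w\}\in[0,H].
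\]

\begin{lemma}\label{regret}
Let $\eta>0$, $c'=c-\eta\phi\one_w$ and
$\mathcal R(x)=J_{c'}(x,\gamma_c)-J^*_{c'}(x)$. For every $\kappa>0$,
\[
\mu_c\{\mathcal R\ge\kappa\eta\}\le
\frac H\kappa\big(n_{c'}(x_0;\phi,w)-n_c(x_0;\phi,w)\big).
\]
\end{lemma}

\begin{proof}
We have $\mathcal R=J_c^*-J^*_{c'}-\eta n_c$. Using $\gamma_{c'}$ with the cost
$c$ gives $J_c^*-J^*_{c'}\le\eta n_{c'}$, so $\mathcal R\le\eta(n_{c'}-n_c)$.
Let $\tau$ be the hitting time of $\{\mathcal R\ge\kappa\eta\}$. By \eqref{pd}
for $c'$ and the strong Markov property,
$\mathcal R(x_0)\ge\kappa\eta E_{x_0}^{\gamma_c}\beta^\tau$. Finally,
$\mu_c\{\mathcal R\ge\kappa\eta\}\le HE_{x_0}^{\gamma_c}\beta^\tau$.
\end{proof}

\subsection{Kernels Continuous in Wasserstein Distance}

The following quantity measures how often a nearly optimal policy started at $x$
can use the action $w$ within distance $r$ of $x$:
\begin{align}
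F^c_w(x,r)&=\frac1r\Big(J_c^*(x)-J^*_{c-(r-\|\cdot-x\|)^+\one_w}(x)\Big)\label{F}\\
&=\sup_\gamma E_x^\gamma\sum_{t\ge0}\beta^t
\Big[\Big(1-\frac{\|X_t-x\|}r\Big)^{+}\one\{U_t=w\}-\frac{A_c(X_t,U_t)}r\Big].
\nonumber
\end{align}
The second line follows from \eqref{pd}. It shows that $F_w^c(x,r)$ is
nondecreasing in $r$ and that
\begin{equation}\label{Frange}
(1-A_c(x,w)/r)^+\le F^c_w(x,r)\le H.
\end{equation}
Under Assumption \ref{W}, the first line gives
\begin{equation}\label{Fstab}
|F^c_w(x,r)-F^{c'}_w(x',r)|\le C\,(\|x-x'\|+\|c-c'\|_\infty)/r .
\end{equation}
Here and in the next lemma, $C$ depends only on $\beta$, $\alpha_T$ and a bound
on $\Lip(c)$. The lemma is the source of the base $2$ in $\log_2H$.

\begin{lemma}\label{count}
Suppose Assumption \ref{W} holds. Let $u\ne v$ and $0<r\le R$, and let $\phi$
vanish outside the ball of radius $r$ about $x$. Write $F_w=F_w^c(x,R)$ and
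$n_w=n_c(x;\phi,w)$. Then
\[
2\sqrt{F_uF_v\,n_un_v}\le F_vn_u+F_un_v\le F_uF_v+Cr/R .
\]
\end{lemma}

\begin{proof}
Only the second inequality needs proof. Let $\varphi=(1-\|\cdot-x\|/R)^+$ and
$D_w=(J_c^*-J^*_{c-R\varphi\one_w})/R$. Then $D_w\ge0$, $D_w(x)=F_w$ and
$\Lip(D_w)\le C/R$. For any state $x'$, with $a=\gamma_c(x')$, the two Bellman
equations give
\[
D_w(x')\ge\varphi(x')\one\{a=w\}+\beta\T_aD_w(x').
\]
Put $\Psi=\min(F_vD_u,F_uD_v)$. Then $\Psi(x')\ge\beta\T_a\Psi(x')$ for all
$x'$. The two functions in the minimum agree at $x$. So if $\|x'-x\|\le r$ and
$a=u$, then
\[
\Psi(x')\ge F_vD_u(x')-Cr/R\ge F_v+\beta\T_a\Psi(x')-C'r/R,
\]
and symmetrically if $a=v$. Hence, for every $x'$,
\[
\Psi(x')-\beta\T_a\Psi(x')\ge
\phi(x')\big(F_v\one\{a=u\}+F_u\one\{a=v\}\big)-C'r/R .
\]
Sum this with discounting along the optimal chain started at $x$, and use
$\Psi(x)=F_uF_v$.
\end{proof}

\begin{theorem}\label{upper}
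Suppose Assumption \ref{W} holds. Let $1<s<\infty$ and
$N=\lfloor\log_2H\rfloor$. For almost every $c\in C^s$ and every $\epsilon>0$
there is $C<\infty$ such that
\[
\omega_c(\delta)\le C\delta^{s^{-N}-\epsilon}\quad(0<\delta\le1),\qquad
\ell_c(\hat\gamma)\le C\bar L^{\,1+s^{-N}-\epsilon}
\]
for all quantizers and all learned policies.
\end{theorem}

\begin{proof}
See Appendix \ref{appupper}.
\end{proof}

\subsection{Total Variation Continuity and Small Discount Factors}

The next statement is simpler, and is included for comparison and for the case
$s=\infty$. The condition $\beta<1/2$ enters as it does in the indexability of
restless bandits \cite{AM}.

\begin{proposition}\label{quad}
Suppose that Assumption \ref{TV} holds, or that Assumption \ref{W} holds and
$\beta<1/2$. Let $s\in(1,\infty]$. For almost every $c\in C^s$ there is
$C<\infty$ such that $\ell_c(\hat\gamma)\le C\bar L^2$ for all quantizers and all
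learned policies. For $d\ge2$, the exponent $2$ cannot be increased in either
case.
\end{proposition}

\begin{proof}
See Appendix \ref{appquad}.
\end{proof}

\subsection{The Exact Exponent}

Let $e(s,\beta)$ be the supremum of the numbers $a$ with the following property:
for every finite $\U$, every kernel satisfying Assumption \ref{W} and every
$x_0$, almost every $c\in C^s$ has $\ell_c(\hat\gamma)=O(\bar L^a)$, uniformly
over quantizers and learned policies.

\begin{corollary}\label{exact}
Let $d\ge2$ and $s\in(1,\infty]$. If $H$ is not a power of two, then
\[
e(s,\beta)=1+s^{-\lfloor\log_2H\rfloor}.
\]
If $H=2^N$, then $1+s^{-N}\le e(s,\beta)\le1+s^{-(N-1)}$. In particular,
$e(\infty,\beta)=2$ for $\beta<1/2$, and $e(\infty,\beta)=1$ for $\beta>1/2$.
\end{corollary}

\begin{proof}
For finite $s$, Theorem \ref{upper} bounds $e$ from below. For $s=\infty$, use
Proposition \ref{quad} if $\beta<1/2$, and Lemma \ref{gap} with $\omega_c\le H$
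otherwise. For the reverse inequality, apply Theorem \ref{lower}(a) with the
largest admissible $N$. The set $\mathcal O\cap C^s$ is nonempty and open in
$C^s$, so it meets every prevalent set.
\end{proof}

\subsection{Comparison and Discussion}

For $C^2$ costs the exponent is $2$ when $\beta<1/2$, $3/2$ when
$1/2<\beta<3/4$, and $5/4$ when $3/4<\beta<7/8$. At $\beta=0.99$ it is $1+1/64$.
Thus the Wasserstein bound of \cite{KSY} is nearly sharp even for typical smooth
costs, whereas the total variation bound can be squared.

The lower bound holds on an open set, so it does not depend on how ``typical''
is defined. That word refers only to the cost: the kernel is built for the
purpose. Some restriction on the shape of the bins is needed in Theorem
\ref{lower}(b), since two Borel bins represent the optimal policy.

The upper bounds hold for every norm on $\X$. Theorem \ref{lower} is proved for
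the $\ell_1$ norm, and Remark \ref{euclid} shows that the jump of
$e(\infty,\beta)$ at $\beta=1/2$ also occurs for the Euclidean norm. We have not
determined the exponent for $d=1$, at the boundary values left open in Corollary
\ref{exact}, or for the Euclidean norm when $s<\infty$ and $H\ge4$.

\appendix

\section{Proof of Theorem \ref{lower}}\label{applower}

Write $y=x_1$ and $z=x_2$, and call $z$ the height of $x$. Since $2^N<H$, we can
fix $\rho\in(0,1/20]$ so small that
\begin{equation}\label{budget}
(2+\rho)^N(1-b)\le1,\qquad\text{where }p=10\rho,\quad b=\beta(1-p).
\end{equation}
For $a=\pm1$, let $e_a=(-a\rho,1,0,\dots,0)$.

\medskip\noindent{\bf Step 1: The costs.}
Let $\mathcal O$ be the open ball of radius $\rho/200$ about
\[
c^\circ(x,u)=1+\frac u2\Big(y-\frac12+\frac{\rho z}{20}\Big).
\]
For $c\in\mathcal O$, the function $g=c(\cdot,1)-c(\cdot,-1)$ differs from
$y-1/2+\rho z/20$ by a function whose supremum norm and Lipschitz constant are at
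most $\rho/100$. Therefore
\begin{equation}\label{cone}
0.9\rho t\le-a\big(g(x+te_a)-g(x)\big)\le1.1\rho t\qquad(t>0)
\end{equation}
whenever both points are in $\X$. With $x^+=(1/2,1,0,\dots,0)$ and
$x^-=(1,1,0,\dots,0)$, we also have
\begin{equation}\label{anchors}
\min_uc(x^+,u)-\min_uc(x^-,u)\ge1/4-\rho/100>0 .
\end{equation}

\medskip\noindent{\bf Step 2: Extrapolation weights.}
For a rational $\sigma>1$, let $m=\lfloor\sigma\rfloor+1$. Take the nodes
$t_j=\Lambda^{j-1}$, $1\le j\le m$, and the Lagrange weights
$\lambda_j=\prod_{i\ne j}t_i/(t_i-t_j)$. Then $\sum_j\lambda_jf(t_j)=f(0)$ for all
polynomials $f$ of degree less than $m$. As $\Lambda\to\infty$ we have
$|\lambda_j|\sim\Lambda^{-j(j-1)/2}$. Hence $|\lambda_2|t_2\to1$, and
$|\lambda_j|t_j\to0$ for $j\ge3$. Fix $\Lambda=\Lambda(\sigma)$ so large that
\begin{equation}\label{weights}
1\le W:=\sum_j|\lambda_j|\le1+\rho,\qquad
\sum_j|\lambda_j|(t_j-1)\le1+\rho .
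\end{equation}
In particular $\sum_j|\lambda_j|t_j\le3$. If $\sigma<s<\infty$, Taylor's theorem
gives
\begin{equation}\label{taylor}
f(x)-\sum_j\lambda_jf(x+t_jre_a)=O(r^{\min(s,m)})=o(r^\sigma)\qquad(r\to0),
\end{equation}
uniformly in $x$ and over functions $f$ of bounded $C^s$ norm.

\medskip\noindent{\bf Step 3: Nested blocks.}
For each rational $\sigma>1$ and integer $k\ge1$, choose an interval
$I_{\sigma,k}\subset(0,1/2)$ of length $d_\sigma k^{-2}$, where the $d_\sigma>0$
are small enough for all these intervals to be disjoint. Inside $I_{\sigma,k}$ we
use the scales
\[
r_l=2^{-k\sigma^{l-N-1}}\quad(1\le l\le N+1),\qquad\text{so that}\quad
r_{l+1}=r_l^\sigma,\quad r_{N+1}=2^{-k}.
\]
A \emph{block of order $l$} is an interval $z_0+r_l[-1/\rho,\,t_m+2]$. Its
\emph{core} is $z_0+r_l[0,\rho]$ and its \emph{landing interval} is
$z_0+r_l[1,\,t_m+1]$. Fill $I_{\sigma,k}$ with as many non-overlapping blocks of
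order $1$ as fit. For $l<N$, fill each core of order $l$ in the same way with
blocks of order $l+1$. If $N=0$, there are no blocks.

A height has \emph{depth} $i<N$ if it lies in a landing interval of order $i+1$,
and depth $N$ if it lies in a core of order $N$. A height of depth $i$ lies in one
core of each order $l\le i$.

We use four profiles.
\begin{itemize}
\item $\chi$ equals $1$ on $[0,\rho]$, vanishes outside $(-1/\rho,1)$, and is
linear on the two remaining intervals. Its slopes are $0$, $\rho$ and
$-1/(1-\rho)$.
\item $\tilde\chi$ is $2$-Lipschitz with values in $[0,1]$, equals $1$ on
$[1,t_m+1]$, and vanishes outside $(1/2,t_m+2)$.
\item $\Theta$ is odd, $2$-Lipschitz and $(2t_m+2)$-periodic, with values in
$[-1,1]$, and equals $1$ on $[1/2,t_m+1/2]$.
\item $\Theta_*(x)=\max\{-1,\min\{1,\,3-2\dist_\infty(x,12\Z^d)\}\}$, where
$\dist_\infty$ is the distance in the maximum norm.
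\end{itemize}
On each block of order $l$ put
\[
h_l(z)=r_l\,\chi\Big(\frac{z-z_0}{r_l}\Big),\qquad
\theta_l(x)=r_l\,\Theta\Big(\frac y{\rho r_l}\Big)
\tilde\chi\Big(\frac{z-z_0}{r_l}\Big),
\]
and let both vanish outside these blocks. On the blocks of order $1$ define
\[
\theta(x)=\sum_{l=2}^N\theta_l(x)
+r_{N+1}\,\Theta_*\Big(\frac x{r_{N+1}}\Big)\frac{h_N(z)}{r_N},
\]
and put $\theta=0$ elsewhere. The function $\theta$ vanishes at the ends of each
block of order $1$, and its Lipschitz constant on such a block is bounded
independently of $\sigma$ and $k$. So it is bounded and Lipschitz on $\X$.

At depth $i$ we have $h_l=r_l$ for $l\le i$ and $h_l=0$ for $l>i$, and
\begin{equation}\label{theta}
\theta(x)=\begin{cases}
0,&i=0,\\
r_{i+1}\Theta\big(y/(\rho r_{i+1})\big),&1\le i<N,\\
r_{N+1}\Theta_*(x/r_{N+1}),&i=N\ge1.
\end{cases}
\end{equation}

\medskip\noindent{\bf Step 4: The kernel.}
Let $p_l=(1+W)^{l-1}(1-b)/b$. Summing the geometric series gives
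\begin{equation}\label{hold}
b\Big(1-W\sum_{l\le i}p_l\Big)=1-(1+W)^i(1-b)=1-bp_{i+1}.
\end{equation}
By \eqref{budget} and \eqref{weights}, this is nonnegative for $i\le N$.

Define a kernel $P$ as follows. Outside the blocks of order $1$, the state does
not move. Inside them, under action $u$, it moves to
\[
x+t_jh_l(z)\,e_{-u\sgn\lambda_j}\quad\text{with probability }p_l|\lambda_j|
\qquad(1\le l\le N,\ 1\le j\le m),
\]
clipped coordinatewise to $\X$, and otherwise stays at $x$.

To bound the Lipschitz constant of $P$, couple two starting points by using the
same pair $(l,j)$. Clipping does not increase distances. For fixed $z$, each of
the maps above is a translation. Its derivative in $z$ has norm
$|1+t_jh_l'|+\rho t_j|h_l'|$. For the three possible slopes of $h_l$, this is at
most
\[
1,\qquad 1+2\rho t_j,\qquad t_j-1+3\rho t_j,
\]
respectively. By \eqref{weights}, in each case the sum over $j$ with weights
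$|\lambda_j|$ is at most $W(1+10\rho)$. So on each block of order $1$, the kernel
$P$ is $(1+p)$-Lipschitz in $W_1$ along every coordinate direction. It is the
identity at the ends of these blocks and outside them. By the triangle
inequality, $P$ is $(1+p)$-Lipschitz on $\X$.

Now let $\T=(1-p)P+pR$, where
\[
R(\cdot|x,u)=\frac12\Leb+\frac{1+\tau u\theta(x)}4\,\delta_{x^+}
+\frac{1-\tau u\theta(x)}4\,\delta_{x^-}.
\]
Here $\tau>0$ is so small that $\tau|\theta|\le1$ and $R$ is $(p/2)$-Lipschitz
in $W_1$. Then $\alpha_T\le(1-p)(1+p)+p^2/2<1$, and $\T\ge p_0\Leb$ with
$p_0=p/2$. Keeping only the term $t=1$ in \eqref{pd}, every $q$-quantized policy
satisfies
\begin{equation}\label{onestep}
\ell_c(\gamma)\ge\beta p_0\sum_{i}\min_u\int_{B_i}A_c(x,u)\,dx .
\end{equation}

Fix $c\in\mathcal O$, and write $Q=Q_c$ and $J=J^*_c$. The Bellman equation reads
\begin{equation}\label{bell}
Q(x,u)=c(x,u)+\kappa u\theta(x)+K_0+b\int J\,dP(\cdot|x,u),
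\end{equation}
where $K_0$ is a constant and $\kappa=\beta p\tau(J(x^+)-J(x^-))/4$. For
$z\ge1/2$ this gives
\begin{equation}\label{top}
Q(x,1)-Q(x,-1)=g(x),\qquad(1-b)J(x)=K_0+\min_uc(x,u).
\end{equation}
Hence $\kappa>0$ by \eqref{anchors}.

\medskip\noindent{\bf Step 5: Cancellation of the cost.}
Let $N\ge1$ and $c\in\mathcal O\cap C^s$. We may assume $s<\infty$, since the case
$s=\infty$ follows by taking $s$ large. Fix a rational $\sigma\in(1,s)$. We work
at heights in $I_{\sigma,k}$ and let $k\to\infty$, so that $r_1=o(k^{-2})$ and
$r_{l+1}=o(r_l)$.

Define $f_0=c$ and, writing $u_j=-u\sgn\lambda_j$,
\begin{equation}\label{fl}
f_l(x,u)=f_{l-1}(x,u)+\sum_j|\lambda_j|\,f_{l-1}(x+t_jr_le_{u_j},u_j).
\end{equation}
Each $f_l(\cdot,u)$ is a combination, with bounded coefficients, of translates of
$c(\cdot,\pm1)$ by vectors of length $O(r_1)$. For large $k$ it is therefore
defined on $\{1/4\le y\le3/4,\ z\le3/4\}$, with bounded $C^s$ norm. Rearranging
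\eqref{fl},
\[
f_l(x,u)=\Big[f_{l-1}(x,u)-\sum_j\lambda_jf_{l-1}(x+t_jr_le_u,u)\Big]
+\sum_j\lambda_j^+\sum_{a=\pm1}f_{l-1}(x+t_jr_le_a,a).
\]
The last term does not depend on $u$. By \eqref{taylor},
\begin{equation}\label{small}
f_l(x,1)-f_l(x,-1)=o(r_{l+1})\qquad(1\le l\le N),
\end{equation}
uniformly in $x$.

Let $Y_l=(2t_m+2)\rho r_l\Z$ and $\Delta_i=2\rho t_mr_{i+1}$. Let $G_0$ be the set
of points of depth $0$. For $1\le i\le N$, let $G_i$ be the set of points of depth
$i$ with
\[
|g(x)|\le\frac{\rho r_1}4+\Delta_i,\qquad
\dist(y,Y_l)\le\frac{\rho r_l}4+\Delta_i\quad(2\le l\le i).
\]
Take $k$ so large that $\Delta_i\le\rho r_i/4$ for all $i\ge1$. Points of these
$G_i$ have $y\in[0.4,0.6]$, so for large $k$ no jump from them is clipped.

\smallskip\noindent\emph{Claim.} For large $k$ and $0\le i\le N$ there is a number
$K_i$, independent of $x$ and $u$, such that
\begin{equation}\label{claim}
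Q(x,u)=f_i(x,u)+\kappa u\theta(x)+K_i+(1-bp_{i+1})J(x)\qquad(x\in G_i).
\end{equation}

For $i=0$ this is \eqref{bell}. Assume it for all indices below $i$. Let
$x\in G_i$, $1\le l\le i$, $1\le j\le m$ and $a=\pm1$, and put
$\tilde x=x+t_jr_le_a$.

The height of $x$ is in a core of order $l$, so that of $\tilde x$ is in the
landing interval of the same block. Thus $\tilde x$ has depth $l-1$. By
\eqref{cone}, both $g$ and $y$ change by at most
$1.1\rho t_mr_l\le\Delta_{l-1}-\Delta_i$. Hence $\tilde x\in G_{l-1}$.

We next check that $a$ is optimal at $\tilde x$. If $l=1$, then
$|g(x)|\le\rho r_1/2$ and \eqref{cone} give
\[
Q(\tilde x,-a)-Q(\tilde x,a)=-a\,g(\tilde x)\ge0.4\rho r_1>0 .
\]
If $l\ge2$, then $\tilde y/(\rho r_l)$ lies in $-a[1/2,t_m+1/2]$ modulo $2t_m+2$.
So $\theta(\tilde x)=-ar_l$ by \eqref{theta}. The induction hypothesis and
\eqref{small} give
\[
Q(\tilde x,-a)-Q(\tilde x,a)=2\kappa r_l+o(r_l)>0 .
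\]
In both cases $J(\tilde x)=Q(\tilde x,a)$, and \eqref{claim} at $\tilde x$ becomes
\[
bp_lJ(\tilde x)=f_{l-1}(\tilde x,a)+K_{l-1}-\kappa r_l\one\{l\ge2\}.
\]
The last two terms do not depend on $x$, $j$ or $a$. By \eqref{fl}, the jumps of
order $l$ therefore contribute $f_l(x,u)-f_{l-1}(x,u)$ plus a constant to
\eqref{bell}. By \eqref{hold}, staying at $x$ contributes $(1-bp_{i+1})J(x)$.
Summing over $l\le i$ proves the claim.

Write $r=r_{N+1}=2^{-k}$. By \eqref{theta}, \eqref{small} and \eqref{claim},
\begin{equation}\label{final}
Q(x,1)-Q(x,-1)=2\kappa r\,\Theta_*(x/r)+o(r)\qquad\text{uniformly on }G_N .
\end{equation}

\medskip\noindent{\bf Step 6: Counting mistakes.}
Below, $c_1,c_2,\dots$ are positive constants independent of $k$. Let $G'$ be the
set of points such that $z$ is in the middle half of a core of order $N$,
$x_3,\dots,x_d\in[1/4,3/4]$, and
\[
|g(x)|\le\rho r_1/8,\qquad\dist(y,Y_l)\le\rho r_l/8\quad(2\le l\le N).
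\]
For large $k$, each stage of the filling in Step 3 retains a fixed fraction of
the length, so the admissible heights have measure at least $c_1k^{-2}$. For
fixed $x_2,\dots,x_d$, the condition on $g$ defines an interval of values of $y$
of length at least $\rho r_1/8$. Each further condition retains a fixed fraction
of each interval left by the previous ones, because $r_l=o(r_{l-1})$. Hence
$\Leb(G')\ge c_2r_1k^{-2}$.

Call the cubes $o+(-6r,6r)^d$, $o\in12r\Z^d$, \emph{cells}. Since $r=o(r_N)$,
every cell that meets $G'$ lies in $G_N$. So $G_N$ contains at least
\[
\nu_k=c_3\,k^{-2}\,2^{k(d-\sigma^{-N})}
\]
cells.

Consider such a cell, with center $o$, and suppose that it contains no bin. Let
$O=o+[-r,r]^d$. By \eqref{final}, $A_c(\cdot,1)\ge\kappa r$ on $O$, and
$A_c(x,-1)\ge\kappa r$ when $2r\le\|x-o\|_\infty<6r$.

A convex bin $B$ that meets $O$ is not contained in the cell, so it has a point
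$\bar x$ with $\|\bar x-o\|_\infty=6r$. The set $\frac12(\bar x+(B\cap O))$ lies
in $B$ and has volume $2^{-d}\Leb(B\cap O)$. Its points satisfy
$2.5r\le\|x-o\|_\infty\le3.5r$. Thus, for either action $u$, the integral of
$A_c(\cdot,u)$ over the part of $B$ in the cell is at least
$\kappa r2^{-d}\Leb(B\cap O)$.

Summing over bins and cells, \eqref{onestep} gives
\[
\ell_c(\gamma)\ge\beta p_0\kappa\,r^{d+1}\cdot
\#\{\text{cells in }G_N\text{ that contain no bin}\}.
\]
For (a), choose $k$ with $12r<1/n\le24r$. No cell contains a bin, so
\[
\ell_c(\gamma)\ge c_4\,r^{d+1}\nu_k\ge c_5\,n^{-1-\sigma^{-N}}(\log n)^{-2}.
\]
For (b), choose the least $k$ with $\nu_k\ge2M$, so that
$2^k=M^{1/(d-\sigma^{-N})+o(1)}$. At least $M$ of the cells contain no bin, so
\[
\ell_c(\gamma)\ge c_4Mr^{d+1}=M^{-(1+\sigma^{-N})/(d-\sigma^{-N})+o(1)} .
\]
Taking $\sigma$ close to $s$ proves the theorem for $N\ge1$.

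\medskip\noindent{\bf Step 7: The case $N=0$.}
We use only \eqref{onestep} and the first identity in \eqref{top}. Fix
$x_3,\dots,x_d$. For $z\in[1/2,1]$, the function $g$ increases in $y$ with slope
at least $1/2$ and has a single zero $y^*(z)\in[0.4,0.6]$. By Step 1, the
difference quotients of $-y^*$ lie in $[\rho/40,\rho/10]$.

The range of $y^*$ is thus an interval of length at least $\rho/80$. For large
$n$, at least a third of it is at distance $1/(4n)$ or more from $n^{-1}\Z$. The
corresponding heights have measure at least $1/24$. At each of them, the bin
containing the zero extends at least $1/(4n)$ to both sides of it. So the
integral of $A_c(\cdot,u)$ in $y$ across that bin is at least $1/(64n^2)$ for
either $u$. Integrating in the other coordinates gives
$\ell_c(\gamma)\ge c_6n^{-2}$. \qed

\begin{remark}\label{euclid}
For $N=1$ and small $\rho$, the kernel also satisfies Assumption \ref{W} in the
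Euclidean norm. Split an increment into its $z$ component and the rest. Step 4
then shows that, conditionally on choosing one of the jump maps, the Euclidean
Lipschitz constant is at most $\sqrt2(1+p)$. Such a map is chosen with
probability $W(1-b)/b$. Hence
$\beta\alpha_T\le\beta+(\sqrt2-1)(1-\beta)+O(\rho)<1$.
\end{remark}

\section{Proof of Theorem \ref{upper}}\label{appupper}

\noindent{\bf Step 1: The perturbation.}
Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and
vanishes outside $(-2,2)^d$. For $z\in Z_j=2^{-j}\Z^d\cap\X$, let
$\phi_{j,z}=\psi(2^j(\cdot-z))$. For each $j$, at most $4^d$ of these functions
are nonzero at any point. Let $\zeta_{j,z,w}$ be independent standard exponential
variables, conditioned to be at most $(d+1)j$. Put
\[
\xi=-\sum_{j\ge1}j^{-3}2^{-sj}\sum_{z\in Z_j}\sum_{w\in\U}
\zeta_{j,z,w}\,\phi_{j,z}\one_w .
\]
Level $j$ has $C^s$ norm $O(j^{-2})$, so the law of $\xi$ has compact support in
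$C^s$.

Fix $c_0\in C^s$ and let $c=c_0+\xi$. Let $c_{<j}$ be obtained from $c$ by
dropping all levels from $j$ on, so that $\|c-c_{<j}\|_\infty\le C2^{-j}$. From
now on $E$ is expectation over $\xi$. Constants do not depend on $\xi$ or on the
large integer $n$ below.

Let $\zeta$ be a coefficient at level $j$, let $0\le f\le H$ be measurable, and
let $0<\alpha\le1$. A change of variables gives
$Ef(\zeta+\alpha)\le e^\alpha Ef(\zeta)+2H(e^\alpha-1)e^{-(d+1)j}$. Therefore
\begin{equation}\label{shift}
Ef(\zeta+\alpha)-Ef(\zeta)\le2\alpha\big(Ef(\zeta)+2He^{-(d+1)j}\big).
\end{equation}

\medskip\noindent{\bf Step 2: Dividing the scales into $N+1$ ranges.}
Since $H<2^{N+1}$, there is $\vartheta\in(1,4)$ with $\vartheta^{N+1}>H^2$. Put
$b_i=H^2\vartheta^{-i}$, so that $b_{N+1}<1$. Let $k=\lceil\sqrt n\rceil$. Fix
actions $u\ne v$ and define
\[
\Pi_c(x,j)=F_u^c(x,2^{-j})\,F_v^c(x,2^{-j}).
\]
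This is nonincreasing in $j$ and at most $b_0$. For integers
$0=a_0\le a_1\le\dots\le a_{N+1}=n-k$, let
\[
S_i(c,\tau)=\big\{x:\ b_{l+1}-\tau\le\Pi_c(x,j)\le b_l+\tau
\text{ whenever }l<i\text{ and }a_l\le j<a_{l+1}\big\}.
\]
If $A_c(x,u)$ and $A_c(x,v)$ are at most $2^{-n}$, then \eqref{Frange} gives
$\Pi_c(x,j)\ge(1-2^{-k})^2>b_{N+1}$ for all $j<n-k$. So $x\in S_{N+1}(c,0)$ for
some sequence $(a_i)$. There are at most $|\U|^2(n+1)^N$ choices of $u$, $v$ and
$(a_i)$. Fix one, and put
\[
\tau_i=2(N+1-i)/n,\qquad V_i=E\,\mu_c(S_i(c,\tau_i)).
\]
We will show, uniformly over these choices, that
\begin{equation}\label{rec}
V_{i+1}\le2^{-(a_{i+1}-sa_i)^++O(\sqrt n)}\,(V_i+2^{-a_i})\qquad(0\le i\le N).
\end{equation}

Let $j=a_i+k$. If $a_{i+1}-1<sj+k$, then $(a_{i+1}-sa_i)^+=O(\sqrt n)$, and
\eqref{rec} follows from $V_{i+1}\le V_i$. So assume $a_{i+1}-1\ge sj+k$, and put
\[
\eta=2^{-(a_{i+1}-1)},\qquad
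\alpha=\eta j^32^{sj}=2^{-(a_{i+1}-sa_i)+O(\sqrt n)} .
\]
For large $n$ we have $\eta\le2^{-j-1}$ and $\alpha\le n^32^{-k}\le1$.

\medskip\noindent{\bf Step 3: Each state is sensitive to a coefficient at level $j$.}
Let $x\in S_{i+1}(c,\tau_{i+1})$, and choose $z\in Z_j$ with
$\|x-z\|_\infty\le2^{-j-1}$. Then $\phi_{j,z}$ equals $1$ within distance $\eta$
of $x$ and vanishes beyond distance $3d2^{-j}$. Write
$n_w=n_c(x;\phi_{j,z},w)$.

Apply Lemma \ref{count} with $r=3d2^{-j}$ and $R=2^{-a_i}$. We have $r/R=o(1)$
and $b_{i+1}-o(1)\le\Pi_c(x,a_i)\le b_i+o(1)$. It follows that
\[
n_un_v\le\frac{b_i}4+o(1)=\frac\vartheta4\,b_{i+1}+o(1).
\]
On the other hand, $F_u^c(x,\eta)F_v^c(x,\eta)\ge b_{i+1}-o(1)$. All four factors
lie in $[0,H]$ and $\vartheta<4$. So there is a constant $\kappa>0$ such that,
for large $n$, some $w\in\{u,v\}$ satisfies
\[
F_w^c(x,\eta)-n_w\ge\kappa .
\]
Let $c^{z,w}=c-\eta\phi_{j,z}\one_w$. Since
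$\eta\phi_{j,z}\ge(\eta-\|\cdot-x\|)^+$, definition \eqref{F} gives
\begin{equation}\label{sens}
J_{c^{z,w}}(x,\gamma_c)-J^*_{c^{z,w}}(x)
=J_c^*(x)-J^*_{c^{z,w}}(x)-\eta n_w\ge\kappa\eta .
\end{equation}

\medskip\noindent{\bf Step 4: Averaging over level $j$.}
The conditions defining $S_i$ involve only radii larger than $2^{-a_i}$. By
\eqref{Fstab}, changing $x$ and $c$ by $O(2^{-j})$ changes the relevant values of
$\Pi$ by $O(2^{-k})$. This is less than $1/n$ for large $n$.

Let $Z'$ consist of those $z\in Z_j$ for which the support of $\phi_{j,z}$ meets
$S_i(c_{<j},\tau_{i+1}+1/n)$. This set depends only on the levels below $j$. By
the preceding paragraph, it contains every $z$ chosen in Step 3, and for
$z\in Z'$ the support of $\phi_{j,z}$ lies in $S_i(c,\tau_i)$. Hence
\begin{equation}\label{local}
\sum_{z\in Z'}\sum_{w\in\{u,v\}}n_c(x_0;\phi_{j,z},w)
\le4^d\mu_c(S_i(c,\tau_i)).
\end{equation}
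By \eqref{sens} and Lemma \ref{regret},
\[
\mu_c(S_{i+1}(c,\tau_{i+1}))\le\frac H\kappa\sum_{z\in Z'}\sum_{w\in\{u,v\}}
\big(n_{c^{z,w}}(x_0;\phi_{j,z},w)-n_c(x_0;\phi_{j,z},w)\big).
\]
The cost $c^{z,w}$ is obtained from $c$ by adding $\alpha$ to $\zeta_{j,z,w}$.
Apply \eqref{shift} to each term, conditionally on all the other coefficients,
which determine $Z'$. Using \eqref{local} and $|Z_j|e^{-(d+1)j}\le C2^{-j}$, we
get $V_{i+1}\le C\alpha(V_i+2^{-j})$. This proves \eqref{rec}.

\medskip\noindent{\bf Step 5: Conclusion.}
We claim that $V_i\le2^{-s^{1-i}a_i+O(\sqrt n)}$. This holds for $i=0$, since
$V_0=H$ and $a_0=0$. The induction step follows from \eqref{rec}, from
$a_i\ge s^{1-i}a_i$, and from
\[
(a_{i+1}-sa_i)^++s^{1-i}a_i\ge s^{-i}(a_{i+1}-sa_i)+s^{1-i}a_i=s^{-i}a_{i+1}.
\]
Taking $i=N+1$ and summing over the choices in Step 2,
\[
E\,\omega_c(2^{-n})\le2^{-ns^{-N}+O(\sqrt n)}.
\]
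Thus, almost surely, $\sum_n2^{n(s^{-N}-\epsilon)}\omega_c(2^{-n})<\infty$ for
every rational $\epsilon>0$. This is a Borel property of $c$, and $c_0$ was
arbitrary. Monotonicity of $\omega_c$ and Lemma \ref{gap} complete the proof. \qed

\section{Proof of Proposition \ref{quad}}\label{appquad}

We first find $\kappa>0$ and finitely many smooth $\phi_i:\X\to[0,1]$, with the
sets $\{\phi_i=1\}$ covering $\X$, that have the following property. For all $c$,
$\eta>0$ and $u\ne v$, if $c'=c-\eta\phi_i\one_v$ and $G=Q_c-Q_{c'}$, then
\begin{equation}\label{mono}
G(x,v)-G(x,u)\ge2\kappa\eta\qquad\text{whenever }\phi_i(x)=1 .
\end{equation}
Put $D=J_c^*-J^*_{c'}\ge0$ and $\bar D=\sup D\le H\eta$. Then
$G(\cdot,w)=\eta\phi_i\one\{w=v\}+\beta\T_wD$ and $D\le\max_wG(\cdot,w)$.

If $\beta<1/2$, take the single function $\phi_1=1$. The left side of
\eqref{mono} is at least $(1-\beta H)\eta$, and $\beta H<1$.

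Under Assumption \ref{TV}, take the supports so small that $\alpha_T$ times their
diameter is at most $(1-\beta)/2$. Let $\phi_i(x)=1$ and $a=G(x,v)\ge\eta$. On
the support of $\phi_i$ we have $G(\cdot,v)\le a+(1-\beta)\bar D/2$. For all
other states and actions, $G\le\beta\bar D$. Hence $\bar D\le2a/(1+\beta)$, and
the left side of \eqref{mono} is at least $a-\beta\bar D\ge\eta/(2H)$.

Now suppose that $\phi_i(x)=1$, $v\ne\gamma_c(x)$ and $A_c(x,v)\le\kappa\eta$.
By \eqref{mono}, the function in Lemma \ref{regret} satisfies
$\mathcal R(x)\ge A_{c'}(x,\gamma_c(x))\ge\kappa\eta$. That lemma gives
\[
\omega_c(\kappa\eta)\le\frac H\kappa\sum_{i,v}
\big(n_{c-\eta\phi_i\one_v}(x_0;\phi_i,v)-n_c(x_0;\phi_i,v)\big).
\]
Let $c=c_0-\sum_{i,v}\zeta_{i,v}\phi_i\one_v$, with independent coefficients
uniform on $[0,1]$. By Lemma \ref{regret}, $n_c(x_0;\phi_i,v)$ is nondecreasing
in $\zeta_{i,v}$, and is therefore almost everywhere differentiable in that
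variable. By Fubini's theorem, $\omega_c(\delta)=O(\delta)$ almost surely. Lemma
\ref{gap} gives the upper bound.

For sharpness under Assumption \ref{W}, use Theorem \ref{lower}(a) with $N=0$.
Under Assumption \ref{TV}, take $\T(\cdot|x,u)=\Leb$. Then
$Q_c(\cdot,1)-Q_c(\cdot,-1)=g$, and Step 7 of Appendix \ref{applower} applies to
every $c\in\mathcal O$. \qed

\end{document}
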